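# A Short Proof of Identifiability in Multi-way Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A low-rank tensor with sparse loadings can be compressed at random in each mode without losing identifiability of the loadings. This theorem of Sidiropoulos and Kyrillidis rests on Kruskal's uniqueness theorem, which carries nearly all of its difficulty. We give a short proof that assumes no uniqueness result. Its core is one induction, in which a rank-one term is projected away. This induction replaces the permutation lemma of the classical proofs, as well as the matroid ear decomposition of Lovitz and Petrov. The argument works for any number of modes, and it needs only $n+1$ measurements, rather than $2n$, in a mode whose loadings are $n$-sparse.**

Keywords: Compressed sensing, tensor decomposition, CANDECOMP / PARAFAC, Kruskal's theorem, identifiability

## I. Introduction

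Sparse vectors are determined by few linear measurements, and tensors of low rank often determine their own rank-one terms. Sidiropoulos and Kyrillidis [1, Theorem 1] combined these facts to show that the sparse loadings of a low-rank tensor can be identified after each mode is randomly compressed. Their proof applies Kruskal's theorem [2] to the compressed tensor. A self-contained proof must supply this step too, and that is where there is room for simplification.

Kruskal's theorem has several proofs. The original one and its streamlined versions [3], [4] identify each loading matrix through a *permutation lemma*, and then reconcile the three permutations. Rhodes [5] combines projections with simultaneous diagonalization. Lovitz and Petrov [6] derive the theorem from a *splitting theorem*, which they prove by ear decomposition of connected matroids. More recent proofs proceed through a decomposition algorithm [7], through irreducible components of contraction varieties [8], or through a spectral argument based on Lovász's formula for generic sections [9].

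The closest proof to ours, and the simplest earlier one that we know, is that of [6]. It bounds the ranks in a vanishing sum of rank-one tensors, and then counts terms. We keep the count. The bound that it needs, (1) below, was conjectured by Lovitz [10] and follows from [6, Corollary 10]. Our contribution is Lemma 1, which gives this bound by a short, direct argument that appears to be new. Removing terms by projection was used in [5], [10], and the pattern of our induction comes from the Halmos–Vaughan proof of the marriage theorem [11]. The probabilistic step is the usual nonzero-polynomial argument, as in [1]. That $n+1$ random measurements determine a fixed $n$-sparse vector is also known [12].

**Notation:** Bold lowercase and uppercase letters denote real vectors and matrices. The $f$-th column of $\mathbf A$ is $\mathbf a_f$, and $\mathbf A_{\mathcal S}$ holds the columns indexed by the set $\mathcal S$. We write $r(\mathbf A)$ for the rank. The Kruskal-rank $k_{\mathbf A}$ is the largest $k$, at most the number of columns, for which every $k$ columns are linearly independent. The Kronecker and Khatri-Rao products are $\otimes$ and $\odot$, $\mathbf I$ is an identity matrix, and $\mathbf 1$ is the all-ones vector. Tensors are identified with their vectorizations.

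## II. Tensor decomposition preliminaries

**PARAFAC:** Three loading matrices with $F\ge1$ columns each define the tensor
$$(\mathbf A\odot\mathbf B\odot\mathbf C)\mathbf 1=\sum_{f=1}^F\mathbf a_f\otimes\mathbf b_f\otimes\mathbf c_f .$$
We call $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ *equivalent* to $(\mathbf A,\mathbf B,\mathbf C)$ if
$$\bar{\mathbf A}=\mathbf A\mathbf\Pi\mathbf\Delta_a,\qquad \bar{\mathbf B}=\mathbf B\mathbf\Pi\mathbf\Delta_b,\qquad \bar{\mathbf C}=\mathbf C\mathbf\Pi\mathbf\Delta_c$$
for a permutation matrix $\mathbf\Pi$ and diagonal matrices with $\mathbf\Delta_a\mathbf\Delta_b\mathbf\Delta_c=\mathbf I$. A nonzero rank-one tensor determines its three factors up to scalars with product one. Hence two models with the same $F$ nonzero terms, in any order, are equivalent.

**Partial sums:** Consider any finite family of triples $(\mathbf a_i,\mathbf b_i,\mathbf c_i)$, $i\in\mathcal E$, with repetitions and zero vectors allowed. For $\mathcal S\subseteq\mathcal E$, put
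$$\sigma(\mathcal S):=\sum_{i\in\mathcal S}\mathbf a_i\otimes\mathbf b_i\otimes\mathbf c_i,\qquad 
\phi(\mathcal S):=r(\mathbf A_{\mathcal S})+r(\mathbf B_{\mathcal S})+r(\mathbf C_{\mathcal S})-|\mathcal S| .$$
A *block* is an inclusion-minimal nonempty set $\mathcal S$ with $\sigma(\mathcal S)=\mathbf 0$. If $\sigma(\mathcal E)=\mathbf 0$, then removing one block at a time partitions $\mathcal E$ into blocks.

## III. Results

Compressing the three modes of $\mathbf x=(\mathbf A\odot\mathbf B\odot\mathbf C)\mathbf 1$ by $\mathbf U^T$, $\mathbf V^T$, $\mathbf W^T$ produces
$$\mathbf y=(\mathbf U^T\otimes\mathbf V^T\otimes\mathbf W^T)\mathbf x=\left((\mathbf U^T\mathbf A)\odot(\mathbf V^T\mathbf B)\odot(\mathbf W^T\mathbf C)\right)\mathbf 1 .$$

**Theorem 1:** Fix $\mathbf A$ $(I\times F)$, $\mathbf B$ $(J\times F)$, $\mathbf C$ $(K\times F)$ with at most $n_a$, $n_b$, $n_c$ nonzero entries per column, respectively. Let each of the random matrices $\mathbf U$ $(I\times L)$, $\mathbf V$ $(J\times M)$, $\mathbf W$ $(K\times N)$ have a distribution that is absolutely continuous with respect to Lebesgue measure. Suppose that
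$$\min(L,k_{\mathbf A})+\min(M,k_{\mathbf B})+\min(N,k_{\mathbf C})\ge 2F+2,\quad\text{and}$$
$$L\ge n_a+1,\qquad M\ge n_b+1,\qquad N\ge n_c+1 .$$
Then, with probability 1, every $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ with the same sizes and sparsity bounds that satisfies
$$\left((\mathbf U^T\bar{\mathbf A})\odot(\mathbf V^T\bar{\mathbf B})\odot(\mathbf W^T\bar{\mathbf C})\right)\mathbf 1=\mathbf y$$
is equivalent to $(\mathbf A,\mathbf B,\mathbf C)$.

This contains [1, Theorem 1], which assumes $L\ge2n_a$, $M\ge2n_b$, $N\ge2n_c$. Indeed, the first condition excludes zero columns, so $2n_a\ge n_a+1$, and likewise in the other modes. Sparsity of the competing loadings is implicit in the statement in [1]. It cannot be omitted, since a null vector of $\mathbf U^T$ could otherwise be added to any column of $\mathbf A$.

The proof uses three lemmas, of which the first is the main step.

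**Lemma 1:** If $\sigma(\mathcal E)=\mathbf 0$ and $\mathcal S\subseteq\mathcal E$ has $\sigma(\mathcal S)\ne\mathbf 0$, then $\phi(\mathcal T)<\phi(\mathcal S)$ for some $\mathcal T$ with $\mathcal S\subsetneq\mathcal T\subseteq\mathcal E$.

*Proof:* We use induction on $|\mathcal E\setminus\mathcal S|$, for all families at once. The case $\mathcal S=\mathcal E$ is vacuous, so pick $i\in\mathcal E\setminus\mathcal S$. If adding $i$ to $\mathcal S$ raises none of the three ranks, take $\mathcal T=\mathcal S\cup\{i\}$.

Otherwise, say $\mathbf a_i$ is outside the column space of $\mathbf A_{\mathcal S}$. Choose $\mathbf h$ with $\mathbf h^T\mathbf A_{\mathcal S}=\mathbf 0$ and $\mathbf h^T\mathbf a_i=1$, and apply $\mathbf I-\mathbf a_i\mathbf h^T$ to every $\mathbf a_j$. This projection annihilates term $i$, fixes the triples in $\mathcal S$, keeps the total sum zero, and lowers each value of $\phi$ by at most one. Write $\phi'$ for the new values. The induction hypothesis, applied to the projected family on $\mathcal E\setminus\{i\}$, gives a set $\mathcal R$ with
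$$\mathcal S\subsetneq\mathcal R\subsetneq\mathcal E,\qquad \phi(\mathcal R)\le\phi'(\mathcal R)+1\le\phi'(\mathcal S)=\phi(\mathcal S).$$

Now return to the original family. If $\sigma(\mathcal R)=\mathbf 0$, apply the induction hypothesis with $\mathcal R$ in place of $\mathcal E$. If $\sigma(\mathcal R)\neq\mathbf 0$, apply it with $\mathcal R$ in place of $\mathcal S$. Either way we obtain $\mathcal T\supsetneq\mathcal S$ with $\phi(\mathcal T)<\phi(\mathcal S)$. ■

Let $\mathcal B$ be a block of nonzero terms, so that $|\mathcal B|\ge2$. By Lemma 1 with $\mathcal E=\mathcal B$, the minimum of $\phi$ over the nonempty subsets of $\mathcal B$ is attained only at $\mathcal B$. Singletons have $\phi=2$, and therefore
$$\phi(\mathcal B)\le1. \tag{1}$$
Kruskal's theorem now follows by the counting argument of [6].

**Lemma 2:** Let $(\mathbf A\odot\mathbf B\odot\mathbf C)\mathbf 1=(\bar{\mathbf A}\odot\bar{\mathbf B}\odot\bar{\mathbf C})\mathbf 1$, where all six matrices have $F$ columns. If $k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2F+2$, then the two models are equivalent.

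*Proof:* Each of the three Kruskal-ranks is at most $F$, so each is at least 2. In particular, the terms of the first model are nonzero. Moreover,
$$\min(p,k_{\mathbf A})+\min(p,k_{\mathbf B})+\min(p,k_{\mathbf C})\ge2p+2\qquad(2\le p\le F), \tag{2}$$
because this holds at $p=2$ and at $p=F$, and the left side is concave in $p$.

The terms of the first model and the negatives of the nonzero terms of the second sum to zero. Partition them into blocks, and consider a block $\mathcal B$ with $p$ terms from the first model and $q$ from the second.

- If $p\ge2$, the three ranks of $\mathcal B$ add up to at least $2p+2$ by (2). Then (1) gives $2p+2-(p+q)\le1$, so $q>p$.
- If $p\le1$, then $p+q\ge2$ gives $q>p$, unless $p=q=1$.

Over all blocks, $\sum q\le F=\sum p$. Hence every block has $p=q=1$, and the two models have the same terms. ■

It remains to account for the compression.

**Lemma 3:** Let $\mathbf U$ be as in Theorem 1, and let $\mathbf Z$ be a fixed matrix with $I$ rows and at most $L$ columns. Then $\mathbf U^T$ is almost surely injective on the column space of $\mathbf Z$.

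*Proof:* We may assume that $\mathbf Z$ has $m$ linearly independent columns, where $1\le m\le L$. Let $\mathbf U_0$ hold the first $m$ columns of $\mathbf U$. Then $\det(\mathbf U_0^T\mathbf Z)$ is a polynomial in the entries of $\mathbf U$, and it is nonzero at $\mathbf U_0=\mathbf Z$. A nonzero polynomial vanishes only on a set of Lebesgue measure zero. ■

*Proof of Theorem 1:* Apply Lemma 3 to each of the finitely many choices of at most $L$ columns of $[\mathbf A,\ \mathbf I]$. Almost surely, $\mathbf U^T$ is injective on the span of every such choice, and the same holds in the other two modes. Fix such $\mathbf U,\mathbf V,\mathbf W$.

Then $k_{\mathbf U^T\mathbf A}\ge\min(L,k_{\mathbf A})$, and similarly for $\mathbf V^T\mathbf B$ and $\mathbf W^T\mathbf C$. Lemma 2, applied to the two models of $\mathbf y$, gives
$$\mathbf U^T(\bar{\mathbf A}-\mathbf A\mathbf\Pi\mathbf\Delta_a)=\mathbf 0,\quad 
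\mathbf V^T(\bar{\mathbf B}-\mathbf B\mathbf\Pi\mathbf\Delta_b)=\mathbf 0,\quad 
\mathbf W^T(\bar{\mathbf C}-\mathbf C\mathbf\Pi\mathbf\Delta_c)=\mathbf 0,$$
with $\mathbf\Delta_a\mathbf\Delta_b\mathbf\Delta_c=\mathbf I$. Each column of $\bar{\mathbf A}-\mathbf A\mathbf\Pi\mathbf\Delta_a$ lies in the span of one column of $\mathbf A$ and at most $n_a$ columns of $\mathbf I$. Since $n_a+1\le L$, injectivity forces that column to be zero. The same argument applies to the other two modes. ■

*Remark 1:* Lemma 1 has a combinatorial explanation, which the proof does not rely on. Suppose that $\phi(\mathcal T)\ge\phi(\mathcal S)$ for all $\mathcal T\supseteq\mathcal S$. This is the Hall-type condition of the matroid partition theorem [13]. It allows $\mathcal E\setminus\mathcal S$ to be divided among the three modes so that each mode receives vectors that are independent modulo those of $\mathcal S$. One projection per mode then removes all terms outside $\mathcal S$ and fixes those inside, so $\sigma(\mathcal E)=\mathbf 0$ forces $\sigma(\mathcal S)=\mathbf 0$.

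*Remark 2:* Lemmas 1 and 2 hold over any field. Also, the proof of Lemma 2 uses only that the terms of the first model are nonzero and that
$$r(\mathbf A_{\mathcal S})+r(\mathbf B_{\mathcal S})+r(\mathbf C_{\mathcal S})\ge2|\mathcal S|+2\qquad\text{whenever }|\mathcal S|\ge2 .$$
It therefore proves the more general uniqueness criterion of [6, Theorem 2] as well.

The same proof covers higher-way tensors, giving [1, Theorem 3] without appeal to the multi-way Kruskal theorem of [14]. Zero columns make identification impossible, and they must now be excluded explicitly, because the Kruskal-rank condition no longer rules them out.

**Theorem 2:** Let $\delta\ge3$. For $d=1,\dots,\delta$, fix $\mathbf A_d$ $(I_d\times F)$ whose columns are nonzero and have at most $n_d$ nonzero entries, and let $\mathbf U_d$ $(I_d\times L_d)$ have an absolutely continuous distribution. If
$$\sum_{d=1}^{\delta}\min(L_d,k_{\mathbf A_d})\ge2F+\delta-1\quad\text{and}\quad L_d\ge n_d+1\ \text{ for all } d,$$
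then $\left((\mathbf U_1^T\mathbf A_1)\odot\cdots\odot(\mathbf U_\delta^T\mathbf A_\delta)\right)\mathbf 1$ almost surely determines $\{\mathbf A_d\}$ up to equivalence, among loadings with the same sizes and sparsity bounds.

*Proof:* Let $\phi(\mathcal S)$ be the sum of all $\delta$ ranks minus $|\mathcal S|$. Lemma 1 and its proof are unchanged. Singletons now have $\phi=\delta-1$, so (1) becomes $\phi(\mathcal B)\le\delta-2$.

Put $k_d:=\min(L_d,k_{\mathbf A_d})$, so that $1\le k_d\le F$. By Lemma 3, $\mathbf U_d^T\mathbf A_d$ almost surely has Kruskal-rank at least $k_d$. At least three of the $k_d$ exceed 1, since otherwise $\sum_dk_d\le2F+\delta-2$. Thus
$$\sum_{d=1}^\delta\min(p,k_d)\ge2p+\delta-1$$
holds at $p=2$ and at $p=F$, and by concavity in between. A block with $p\ge2$ now satisfies $2p+\delta-1-(p+q)\le\delta-2$, so again $q>p$. The count in Lemma 2 and the last step in the proof of Theorem 1 apply without change. ■

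## IV. Discussion

Beyond elementary linear algebra, the proof uses only the fact that a nonzero polynomial is nonzero almost everywhere. Like [6], it matches whole rank-one terms, so there are no separate permutations to reconcile, as there are in [2]–[4], [8]. It also needs no eigenspace analysis, unlike [5], [9].

The saving over [6] lies in the derivation of (1). There, one shows that matroid connectedness passes from tensors to their factors, constructs an ear decomposition, proves one rank estimate for the first circuit and another for each later ear, and finally inducts on the number of modes. Lemma 1 replaces all of these steps. Bounds like (1) can also be drawn from Kneser's theorem for codes [15], as in [16], but that theorem must then be proved. Both routes establish a stronger statement, about the dimension spanned by the rank-one terms, which identifiability does not require and which we do not prove here.

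We have not treated [1, Theorem 2], a separate result for loadings of full column rank that rests on a generic uniqueness criterion instead of Kruskal's.
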